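\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Coverage Control with Ten Local Broadcasts per Agent in Near-Optimal Time, and the Price of Guaranteed Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much communication and time multi-agent deployment requires when agents can only push messages to nearby agents. We consider $N$ agents in a square with a known density that is bounded above and below. The agents start roughly evenly spread, broadcasts are lossless, and local computation is unrestricted. We give an event-triggered protocol in which each agent makes at most ten short broadcasts at a fixed range, with no requests or acknowledgments. It brings every agent within $\eps$ agent spacings of its Voronoi centroid in time $O(\eps^{-1}\log(1/\eps))$, independently of $N$. In large domains, any protocol that at most doubles the coverage cost needs worst-case time $\Omega(1/\eps)$, even for the uniform density. For the mean distance to the centroids, the order $1/\eps$ is exact. The protocol may raise the cost temporarily, and we show that its speed depends on this freedom. For worst-case densities, a protocol that never raises the cost needs time $\Omega(\min\{\sqrt N,\eps^{-2}\})$. If it also steers agents toward their centroids, as Lloyd's laws do, it needs time $\Omega(\sqrt N)$ at a fixed accuracy.
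\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} mobile sensor networks share a limited wireless medium, so the communication that a coordination task needs should not grow with the network. For the deployment task, Ajina, Tabatabai and Nowzari~\cite{ATN} made this goal concrete. Their agents may push information but may not request or acknowledge it, and they aim to reach a centroidal Voronoi configuration with broadcasts that are as rare and as short in range as possible. Their analysis establishes asymptotic convergence, and the savings are measured in simulation. This leaves open how little communication is enough, and whether a network that communicates so little can finish in a time that does not depend on its size. This paper answers both questions for networks that start roughly evenly spread. It also shows that the usual design principle, under which agents move only when the coverage cost is certain to fall, is an obstacle.

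\paragraph*{Literature review}
Distributed versions of Lloyd's algorithm were introduced for coverage in~\cite{CMKB}; see~\cite{DFG} for centroidal Voronoi tessellations. The self-triggered law of~\cite{NC} and the broadcast law of~\cite{ATN} use outdated positions to certify that each motion lowers the cost. Recent work regulates the average update rate of event-triggered coverage controllers~\cite{ZSJM}.

Bounds on the deployment time are known on the line. Centroid laws are treated in~\cite{MBCF}, and a law for a different coverage metric that takes essentially $N$ rounds is given in~\cite{LO}. In the plane, the standard descent inequality shows that some iterate of Lloyd's algorithm has mean residual at most $\eps$ within $O(\eps^{-2})$ steps. For the worst agent the same argument gives a bound that grows with $N$. At the other extreme, the agents can count themselves along a spanning tree and go to a global optimum. That takes few messages, but time of order $\sqrt N$. We know of no earlier planar protocol that controls every agent's residual in a time independent of $N$, and of no earlier lower bound of the kind proved here.

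The closest work in method is that of Balliu et al.~\cite{BBD}. They solve potential problems with finitely many labels on a fixed bounded-degree graph in $\log^{O(1)}N$ rounds. We take from them the idea of optimizing clusters in several phases, with a larger gain demanded in each phase so that later phases do not undo earlier ones. The penalty that we use for this purpose is Ekeland's~\cite{Eke}, and shifted grids are classical~\cite{HM}. Coverage has no fixed interaction graph. Agents may travel far, leave holes or crowd together, and a large part of our analysis excludes the last two possibilities. For global minimizers such regularity is known~\cite{Gru}. Our lower bounds use an identity of Pohozaev type~\cite{Poh} and an indistinguishability argument as in~\cite{Lin}. They also use a chain of toppling gadgets, an idea that appears in~\cite{BBD} and in lower bounds for $k$-means iterations~\cite{HS,Vat}.

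\paragraph*{Statement of contribution}
We work in a square, with a density bounded above and below, balanced initial positions, lossless broadcasts of fixed range, bounded speed, and unrestricted local computation. Lengths are measured in agent spacings. There are three results.
\begin{enumerate}
\item Ten short broadcasts per agent bring every agent within $\eps$ of its centroid in time $O(\eps^{-1}\log(1/\eps))$. The final cost is within a factor $1+\eps$ of the best cost attainable with the same number of agents in each tile of a coarse grid (Theorem~\ref{th:main}).
\item In large domains, time $\Omega(1/\eps)$ is necessary for any protocol that at most doubles the cost, even for the uniform density (Theorem~\ref{th:lower}). Our time bound is thus optimal up to the logarithm, and a simpler variant is order-optimal for the mean residual.
\item For worst-case densities, protocols that never raise the cost need time $\Omega(\min\{\sqrt N,\eps^{-2}\})$. Those that also steer toward centroids need time $\Omega(\sqrt N)$ at fixed accuracy (Theorem~\ref{th:descent}). These bounds allow arbitrary messages, including requests and acknowledgments.
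\end{enumerate}
These results concern what is possible in principle. The constants are very large, and each agent solves nonconvex problems exactly, although their size does not depend on $N$.

\section{Preliminaries}
Let $B(x,r)$ be the closed ball, and $\Sq(x,r)$ the closed axis-parallel square of half-side $r$, centered at $x$. Let $Q=[0,L]^2$, and let $\phi$ be a measurable density with $0<\phi_0\le\phi\le1$. Shrinking $Q$ toward $x\in Q$ shows that
\begin{equation}\label{eq:area}
\operatorname{area}(Q\cap B(x,r))\ge r^2/2\quad\text{for }r\le\operatorname{diam}Q .
\end{equation}

\subsection{Voronoi partition and facility location}
A \emph{configuration} $P=(p_i)$ is a finite labeled family of points of $Q$. Its coverage cost is
\[
\HH(P)=\int_Q f_P^2\,\phi\,dq,\qquad f_P(q)=\min_i\|q-p_i\| .
\]
If the points are distinct, $M_i$ and $C_i$ denote the mass and centroid of the Voronoi cell of $p_i$. Then $\partial\HH/\partial p_i=2M_i(p_i-C_i)$~\cite{CMKB}.

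We also use the following \emph{assignment principle}. Assign the mass of $\phi$ to the agents in any way, and charge the squared distance to the assigned agent. The resulting cost is at least $\HH(P)$, with equality for the Voronoi assignment. Moving an agent by $t$ to the centroid of its share, of mass $M$, lowers that cost by $Mt^2$.

\subsection{Truncated cost}
For $s\le\operatorname{diam}Q$, let $f^s_P=\min\{f_P,s\}$ and
\[
F(P)=\int_Q (f^s_P)^2\phi\,dq\le\HH(P).
\]
Under $F$, an agent has no influence at distance $s$ or more. Let $g(x)$ be the decrease in $F$ when an agent is inserted at $x\in Q$, and $h_j$ the increase when agent $j$ is deleted. Let $a_j$ be the area of the set of $q\in Q$ with $\|q-p_j\|<s$ that are strictly closer to $p_j$ than to every other agent. Put $\beta=\phi_0/64$.

\begin{lemma}[One-agent estimates]\label{lm:one}
For every configuration:
\begin{enumerate}
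\item[(a)] Moving one agent by $t$ changes $F$ by at most $\omega(t)=\pi s^3\min\{4t,s\}$, and $\omega(t)(t+2s)\le30s^4t$.
\item[(b)] $g(x)\ge\beta f^s_P(x)^4$.
\item[(c)] $h_j\le\pi s^4$ and $h_j\le400a_j^2$. Hence at most $64(r+s)^2/\sqrt v$ agents in a ball of radius $r$ have $h_j\ge v$.
\item[(d)] Relocating agent $j$ to $x$ raises $F$ by at most $h_j-g(x)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In Appendix~\ref{app:one}.
\end{IEEEproof}

\section{Problem Statement}
Time is divided into slots. In each slot an agent may stay silent or broadcast a message, which reaches all agents within distance $\rho$. The agent then moves along a continuous path of length at most $\rho$. Agents have distinct identifiers and know their own positions, $Q$, $\phi$ and the design parameters. As in~\cite{ATN}, packet loss and collisions are not modeled. The position at time $t$ is $P(t)$.

\begin{definition}[Balanced configuration]
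Let $\kappa,\ell\ge1$. A configuration is \emph{$(\kappa,\ell)$-balanced} if, for all $x\in Q$ and $\ell\le r\le L$, the ball $B(x,r)$ contains between $r^2/\kappa$ and $\kappa r^2$ agents.
\end{definition}

Thus $N$ is comparable to $L^2$, and the typical spacing is of order one. Nothing is assumed below the scale $\ell$, and the density of agents may vary by a constant factor, unrelated to $\phi$, at all larger scales.

\begin{definition}[Accuracy]
A configuration of distinct points is \emph{$\eps$-centroidal} if $\|p_i-C_i\|\le\eps$ for every $i$. It is \emph{$\eps$-centroidal in the mean} if $L^{-2}\sum_iM_i\|p_i-C_i\|\le\eps$.
\end{definition}

The first property implies the second.

\begin{problem}
From any $(\kappa,\ell)$-balanced configuration, reach an $\eps$-centroidal configuration with as few broadcasts per agent, and as few slots $K$, as possible.
\end{problem}

Throughout, $0<\eps\le1/2$. In the design and analysis of our protocol we assume $9\ell\le\rho\le L$, and all constants depend only on $\kappa$ and $\phi_0$.

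\section{Event-Trigger Algorithm Design}\label{se:design}
Since agents are interchangeable, they need not learn one another's positions. They only count themselves in large tiles. The counts determine a reference configuration, each agent relaxes the nearby part of it in memory, and each agent then drives to its own point of the result. The difficulty is to make these separate computations agree on one configuration that is accurate everywhere, including along the tile boundaries.

Let $s\ge1$ be a large constant, fixed in Appendix~\ref{app:reg}. Let $\lambda=c_1\eps$, where $c_1>0$ is a sufficiently small constant. Set
\[
w=120s^4/\lambda,\qquad W=(2\nu+2)w,\qquad S=24W,
\]
where $\nu$ is the least positive integer for which $2^\nu>s^2S^2/\lambda^2$. Then $\nu=O(\log(1/\eps))$ and $S=O(\eps^{-1}\log(1/\eps))$. Let $R=\max\{\rho,12S\}$.

If $L\ge R$, divide $Q$ into equal square \emph{tiles} of side $L_T\in[R,2R]$. If $L<R$, the only tile is $Q$. Boundary points are allotted by a fixed rule.

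\subsection{Reference Configuration}
Let $n_T$ be the initial number of agents in tile $T$. Balance gives $L_T^2/(9\kappa)\le n_T\le\kappa L_T^2$. Let $\opt_T(n)$ be the least coverage cost of the domain $T$ with $n$ agents in $T$. The \emph{reference configuration} $P^0$ places in each tile the lexicographically first minimizer with $n_T$ agents. Its points are labeled by their tile and their index.

\begin{lemma}[Reference configuration]\label{lm:ref}
There are constants $r_0,\kappa',\ell'$ such that $f_{P^0}\le r_0$ and $P^0$ is $(\kappa',\ell')$-balanced. Moreover, if $P'$ has $n_T$ agents in each tile $T$, then
\[
\HH(P^0)\le(1+C/L_T)\,\HH(P').
\]
\end{lemma}
\begin{IEEEproof}
In Appendix~\ref{app:ref}.
\end{IEEEproof}

\subsection{Target Computation}
If $L<R$, the target is the global minimizer $P^*=P^0$. For the rest of this subsection assume $L\ge R$. Define the metric
\[
D(P,P')=\sum_{i:\,p_i'\ne p_i}\big(\|p_i'-p_i\|+\lambda\big).
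\]

\begin{definition}[Stability]
A configuration $P$ is \emph{$\lambda'$-stable on $U$} if $F(P)-F(P')\le\lambda'D(P,P')$ whenever $P'$ is obtained by moving agents that lie in $U$ to points of $U\cap Q$.
\end{definition}

The target is computed in three phases. In phase $k=1,2,3$, the \emph{windows} are the squares of the grid of side $S$ shifted by $(kS/3,kS/3)$. The \emph{core} of a window is the concentric closed square of side $S-2s$. Let $P^k$ be the lexicographically first minimizer of
\begin{equation}\label{eq:phase}
F(P')+k\lambda D(P^{k-1},P'),
\end{equation}
subject to the rule that agents in a core stay in that core and all other agents stay put. A minimizer exists because the objective is lower semicontinuous on a compact set. Agents in a core do not affect the integrand outside their window, so \eqref{eq:phase} splits into one problem per window. The target is $P^*=P^3$.

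\begin{lemma}[Locality]\label{lm:local}
The point $p_i^*$ is determined by the counts of the tile of $p_i^0$ and of its at most eight neighbors. Also $\|p_i^*-p_i^0\|\le6S$.
\end{lemma}
\begin{IEEEproof}
Suppose that two labeled configurations agree on $B(x,r)$. A window that meets $B(x,r-2S)$ lies in $B(x,r)$ together with its $s$-neighborhood. So after one phase the configurations agree on $B(x,r-2S)$. Take $x=p_i^0$ and $r=12S\le R$. After three phases they agree on $B(x,6S)$, and agent $i$ has moved at most $3\sqrt2S<6S$. Hence running the phases on the nine tiles alone gives the correct $p_i^*$.
\end{IEEEproof}

\begin{proposition}[Stability of the target]\label{pr:stable}
$P^*$ is $4\lambda$-stable on all of $Q$.
\end{proposition}
\begin{IEEEproof}
In Appendix~\ref{app:stable}.
\end{IEEEproof}

Stability refers to the truncated cost. It would say little about centroids if some cells were very large or very small. The next result excludes both.

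\begin{proposition}[No holes and no crowds]\label{pr:reg}
We have $f_{P^*}<s$ on $Q$. The points of $P^*$ are distinct, and their Voronoi cells have mass at least a constant $M_0\in(0,1]$ that does not depend on $\lambda$.
\end{proposition}
\begin{IEEEproof}
In Appendix~\ref{app:reg}.
\end{IEEEproof}

\subsection{Decision Control Law and Broadcasting Range}
Divide each tile into $\lceil3L_T/\rho\rceil^2$ equal square \emph{boxes}. Their side lies in $[\rho/4,\rho/3]$. It exceeds $2\ell$, so every box contains an agent. Agents in boxes that share a side are within distance $\rho$ of each other.

Each agent first announces its identifier. It thereby learns the number of agents in its box and its own rank among them. The agent of least identifier becomes the \emph{leader} of the box. Leaders then run eight sweeps. In each sweep a leader broadcasts at most once, as soon as it holds the data to be sent.

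\emph{Sweeps 1 and 2.} In each row of boxes of a tile, running sums of the box counts are passed east and west. Each leader then knows its row total and the number of agents to the west of its box in that row.

\emph{Sweeps 3 and 4.} In each column of a tile, running sums of the row totals are passed north and south. Each leader then knows $n_T$. It also knows its \emph{offset}, the number of agents in earlier boxes of $T$ in row-by-row order.

\emph{Sweeps 5 and 6.} The easternmost leader of each row of a tile broadcasts $n_T$. The leaders of that row in the next tile relay it east, except for the last one, which only listens. The same is done westward. Each leader then knows the counts of its own tile and of the tiles to its east and west.

\emph{Sweeps 7 and 8.} These triples of counts are passed north and south in the same way. Each leader then knows all nine counts.

\section{Event Triggered Broadcasting Algorithm}
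Algorithm~\ref{alg} combines these parts. Every message carries the index of the sender's box and a tag for its step.

\begin{algorithm}[htb]
{\footnotesize Each agent performs:
\begin{algorithmic}[1]
\STATE broadcasts its identifier and listens for one slot
\IF{it is the leader of its box}
\STATE takes part in sweeps 1--8
\STATE broadcasts the offset and the nine counts
\ELSE
\STATE waits for the offset and the nine counts
\ENDIF
\STATE takes as its label its tile and the index (offset $+$ rank)
\STATE computes $P^0$ on the nine tiles and, if $L\ge R$, runs the three phases
\STATE drives straight to the point of $P^*$ with its label
\end{algorithmic}}
\caption{\small Count, relax and deploy}\label{alg}
\end{algorithm}

\begin{remark}
Only the first step relies on a bound on delays. Every later broadcast is triggered by the arrival of data, and an agent leaves only after it has finished sending and receiving. Arbitrary finite delays after the first step therefore affect the running time but not the outcome.
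\end{remark}

\section{Convergence Analysis}
\begin{theorem}\label{th:main}
Let $\phi_0\le\phi\le1$ and $9\ell\le\rho\le L$, and let $P(0)$ be $(\kappa,\ell)$-balanced. There is a constant $C=C(\kappa,\phi_0)$ such that Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] Each agent broadcasts at most ten times. Apart from the box index and tag, a message holds one identifier or at most ten integers of size $O(R^2)$.
\item[(ii)] All agents reach $P^*$ within $K$ slots, where
\[
K\le C\Big(1+\frac{\log(1/\eps)}{\eps\rho}\Big).
\]
\item[(iii)] $P^*$ is $\eps$-centroidal.
\item[(iv)] $\HH(P^*)\le(1+\eps)\HH(P')$ for every $P'$ that has the same tile counts as $P(0)$, including $P(0)$ itself.
\end{enumerate}
If the three phases are skipped and $R=\max\{\rho,C/\eps\}$, then (i) and (iv) still hold, $K=O(1+1/(\eps\rho))$, and the result is $\eps$-centroidal in the mean.
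\end{theorem}

\begin{IEEEproof}
Claim (i) holds by construction. The agents of each tile take the indices $1,\dots,n_T$ once each, so by Lemma~\ref{lm:local} they occupy exactly $P^*$. Each sweep takes $O(R/\rho)$ slots and each agent travels $O(R)$, which gives (ii). If $L<R$, then $P^*$ is a global minimizer and (iii) and (iv) are immediate. So assume $L\ge R$.

By Proposition~\ref{pr:reg}, $\HH(P^*)=F(P^*)$. Since $F\le\HH$, Proposition~\ref{pr:stable} gives
\begin{equation}\label{eq:coal}
\HH(P^*)-\HH(P')\le4\lambda D(P^*,P')\quad\text{for all }P'\in Q^N .
\end{equation}
Let $P'$ move agent $i$ to its centroid, at distance $t$. The assignment principle and \eqref{eq:coal} give $M_0t^2\le4\lambda(t+\lambda)$. Hence $t\le5\lambda/M_0$, which is at most $\eps$ for $c_1\le M_0/5$. This proves (iii).

No phase raises $F$, so $\HH(P^*)=F(P^*)\le F(P^0)\le\HH(P^0)$. Lemma~\ref{lm:ref} now gives (iv) for small $c_1$, because $L_T\ge1/\lambda$.

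Finally, suppose that the phases are skipped. With one tile the result is a global minimizer. Otherwise $L_T\ge C/\eps$, and Lemma~\ref{lm:ref} gives (iv). An agent of $P^0$ farther than $2r_0$ from the boundary of its tile has the same cell in $Q$ as in its tile, so it is at its centroid. Every other agent is within $r_0$ of its centroid, and the cells of these agents have total area $O(L^2/R)$. The mean residual is therefore $O(1/R)$.
\end{IEEEproof}

Inequality \eqref{eq:coal} is stronger than (iii). No group of agents, however large, can lower the cost by more than $O(\eps)$ per unit of $D$.

\section{Fundamental Limits}
The results of this section hold for arbitrary messages and computation. The symbols $\kappa_0$ and $\ell_0$ denote absolute constants.

\subsection{A limit for all protocols}
\begin{theorem}\label{th:lower}
Let $\phi\equiv1$, $\eps\le10^{-6}$ and $L\ge8/\eps$. There is a $(\kappa_0,\ell_0)$-balanced $P(0)$ with the following property. If $P(K)$ is $\eps$-centroidal in the mean and $\HH(P(K))\le2\HH(P(0))$, then $K\rho\ge1/(24000\,\eps)$.
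\end{theorem}

The proof shows that some agent must travel this far, so the bound also applies to centralized control.

\begin{IEEEproof}
Write $q'$ for the first coordinate of a point $q$. Let $P$ have distinct points, and let $p=p(q)$ be the agent nearest to $q$. Let $\psi$ be Lipschitz on $[0,L]$ with $\psi(0)=\psi(L)=0$. The derivative of $f_P^2\psi(q')$ in the first coordinate has integral zero over $Q$. Adding this integral to $2\int_Q(p'-q')\psi(p')\,dq$ gives
\begin{multline}\label{eq:stress}
2\sum_iM_i(p_i'-C_i')\psi(p_i')\\
=\int_Q\Big[2(q'-p')\big(\psi(q')-\psi(p')\big)+f_P^2\,\dot\psi(q')\Big]dq ,
\end{multline}
where $\dot\psi$ is the derivative of $\psi$.

Let $b=150$ and $v_0=1/(3000\eps)\ge b$. Since $L\ge b^2v_0$, we can divide $[0,L]$ into equal periods of length $b^2v$ with $v\in[v_0,2v_0]$. Let $E$ be the union of the closed vertical strips of width $v$ at the start of each period. It has area $L^2/b^2$. Let $P(0)$ consist of the points of $(\mathbb Z^2\setminus E)\cup b\mathbb Z^2$ in $Q$. This configuration is balanced with absolute constants. We have $f_{P(0)}^2\le2b^2$ everywhere, and $f_{P(0)}^2\le2$ at distance at least $2$ from $E$. So $\HH(P(0))\le6L^2$, and $P=P(K)$ has $\HH(P)\le12L^2$.

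Suppose that $K\rho\le v_0/8$. An agent that ends within $b/8$ of the middle half of a strip must have started in that strip. There are at most $4vL/b^2$ such agents, and the balls of radius $b/8$ around them cover area less than $vL/4$. Hence $f_P\ge b/8$ on at least a quarter of each strip, and $\int_Ef_P^2\ge L^2/256$.

Let $\psi$ have slope $1$ on the strips and slope $-1/(b^2-1)$ elsewhere, with $\psi(0)=0$. Then $\psi(L)=0$ and $0\le\psi\le v$. The right side of \eqref{eq:stress} is at least
\[
\int_Ef_P^2\,dq-\frac{3\HH(P)}{b^2-1}\ge\frac{L^2}{512}.
\]
The left side is at most $2v\eps L^2\le L^2/750$, a contradiction.
\end{IEEEproof}

\subsection{The price of guaranteed descent}
\begin{definition}[Descent protocols]
A \emph{descent protocol} satisfies $\HH(P(t))\le\HH(P(0))$ at all times. For $\gamma\in(0,1]$, a descent protocol is \emph{$\gamma$-seeking} if its paths are absolutely continuous and, for every $i$ and almost every $t$,
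\[
\dot p_i\cdot(c-p_i)\ge\gamma\|\dot p_i\|\,\|c-p_i\|,
\]
where $c$ is the centroid of the cell of agent $i$ at time $t$ or at some earlier time.
\end{definition}

The first class contains every implementation, in our model, of the laws of~\cite{ATN,NC} that keeps their descent guarantee. The second contains Lloyd's flow, and Lloyd's iteration with straight-line motion, both with $\gamma=1$.

\begin{theorem}\label{th:descent}
For each $\gamma\in(0,1]$ there are $\phi_0,\eps_0,c>0$ with the following property. Let $L\ge12$ be an integer, $N=L^2$ and $\eps\le\eps_0$. For each case below there are a density with $\phi_0\le\phi\le1$ and two $(\kappa_0,\ell_0)$-balanced configurations of $N$ agents such that a protocol that is $\eps$-centroidal after $K$ slots from both of them satisfies:
\begin{enumerate}
\item[(a)] $K\rho\ge c\min\{\sqrt N,\eps^{-2}\}$, if it is a descent protocol;
\item[(b)] $K\rho\ge\sqrt N/6$, if it is $\gamma$-seeking.
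\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In Appendix~\ref{app:descent}.
\end{IEEEproof}

The construction is a row of dominoes. In the first configuration all dominoes stand, and descent keeps them standing. In the second, the first domino has fallen. The agents cannot afford to stop the cascade, so the far end must move, and it must first learn which case it is in.

Since $\phi_0$ depends on neither $N$ nor $\eps$, Theorem~\ref{th:main} applies to the same instances. At fixed range and accuracy, Algorithm~\ref{alg} finishes in bounded time on them, while every $\gamma$-seeking protocol needs time of order at least $\sqrt N$.

\section{Conclusion and Future Work}
For balanced networks in a square and densities bounded above and below, a constant number of short local broadcasts per agent is enough for deployment. The time needed is independent of the network size and is determined here up to a logarithm. No rule for triggering messages can match this time in general if the cost is never allowed to rise.

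Three questions remain open. We do not know whether the logarithm in Theorem~\ref{th:main} is necessary. We do not know whether some descent protocol that is not $\gamma$-seeking has a running time independent of $N$. Finally, it would be valuable to replace the exact minimizations with computations that are polynomial in $1/\eps$.

\appendices

\section{Proof of Lemma~\ref{lm:one}}\label{app:one}
(a) The integrand changes only on two balls of radius $s$, and by at most $2st$. It rises only on one of them and falls only on the other, each time by at most $s^2$. This gives $\omega(t)$. Also $\omega(t)(t+2s)\le\pi s^4t+8\pi s^4t\le30s^4t$.

(b) Let $r=f_P^s(x)$. On $B(x,r/4)$ the function $f^s$ drops from at least $3r/4$ to at most $r/4$. Now use \eqref{eq:area}.

(c) Let $V$ be the convex set that defines $a_j$. Deleting $j$ changes $f^s$ only on $V$, so $h_j\le\pi s^4$. If $V$ is nonempty, then $p_j\in V$. Let $\Delta$ be its diameter and $\delta\le\Delta$ its width perpendicular to a diameter. Then $a_j\ge\delta\Delta/2$.

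Take $q\in V$ and $r=6\delta$. The set $V\cap B(q,r)$ has area at most $2r\delta<r^2/2$. If $r\le\operatorname{diam}Q$, then by \eqref{eq:area} the ball contains a point of $Q\setminus V$, where $f^s$ does not change. Since $f^s$ is $1$-Lipschitz before and after the deletion, $f^s(q)$ rises by at most $12\delta$. If $r>\operatorname{diam}Q\ge s$, this bound is trivial. Before the deletion $f^s(q)\le\Delta$, so its square rises by at most $24\delta\Delta+144\delta^2\le336a_j$. Hence $h_j\le400a_j^2$.

The sets $V$ of the agents in a ball of radius $r$ are disjoint and lie in a ball of radius $r+s$. Those with $h_j\ge v$ have area at least $\sqrt v/20$, which gives the count.

(d) Insert an agent at $x$ and then delete $j$. The insertion cannot increase the cost of the deletion, because $\min\{a,c\}^2-\min\{b,c\}^2\le a^2-b^2$ for $a\ge b\ge0$ and $c\ge0$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lm:ref}}\label{app:ref}
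Apply Lemma~\ref{lm:one} to a tile $T$ with truncation level $\operatorname{diam}T$, so that the truncation is inactive. Let $r$ be the largest distance from a point of $T$ to the minimizer in $T$. Minimality, (b) and (d) give $h_j\ge\beta r^4$ for every $j$. By (c), $a_j\ge\sqrt\beta\,r^2/20$. Summing over $j$ and using $n_T\ge L_T^2/(9\kappa)$ bounds $r$ by a constant $r_0$. Conversely $n_T\pi r^2\ge L_T^2$, so $r^2\ge1/(\pi\kappa)$, and every $a_j$ is at least a constant $a_0>0$. Each point is the centroid of its cell in $T$, so it lies in the interior of $T$.

For $2r_0\le t\le L$, a ball of radius $t$ centered in $Q$ thus contains at most $\pi(t+r_0)^2/a_0$ points of $P^0$. By \eqref{eq:area} it contains at least $t^2/(8\pi r_0^2)$. So $P^0$ is balanced.

Now let $P'$ have the same tile counts. Shrink $T$ by $1$ on each side. To the agents of $P'$ in $T$, add $k=O(L_T)$ points along the boundary of the shrunken square, at spacing at most $1$. A point of $T$ at distance $d\ge1$ from $\partial T$ has an added point within squared distance $(d-1)^2+1/4\le d^2$. It therefore gains nothing from agents outside $T$. The remaining points of $T$ have area at most $4L_T$ and lie within distance $2$ of an added point. Hence
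\[
\opt_T(n_T+k)\le\int_Tf_{P'}^2\phi\,dq+16L_T .
\]
By (c), deleting an agent with the smallest $a_j$ from more than $n_T$ agents costs at most $400(9\kappa)^2$. So $\opt_T(n_T)\le\opt_T(n_T+k)+O(L_T)$. Summing over tiles gives $\HH(P^0)\le\HH(P')+O(L^2/L_T)$.

Finally, $N\le\kappa L^2$. Balls of radius $(2\pi\kappa)^{-1/2}$ around the agents cover at most half of $Q$, so $\HH(P')\ge\phi_0L^2/(4\pi\kappa)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:stable}}\label{app:stable}
Consider a move in which the agents $i\in I$ are displaced by $t_i>0$. Their old and new positions are their \emph{endpoints}. For $I'\subset I$, let $G(I')$ be the decrease in $F$ when only $I'$ moves, and let $D(I')=\sum_{i\in I'}(t_i+\lambda)$. Adding agent $i$ to $I'$ changes $G$ by at most $\omega_i=\omega(t_i)$, and Lemma~\ref{lm:one}(a) gives
\begin{equation}\label{eq:cut}
\omega_i(t_i+2s)\le\lambda w\,t_i/4 .
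\end{equation}
The function $G$ is additive over groups whose endpoints have disjoint open $s$-neighborhoods.

Suppose that agent $j$ moves by $t>0$ in phase $k$. Sending it back is admissible in \eqref{eq:phase}. This saves at least $\lambda t$ in penalty and raises $F$ by at most $h_j$. Therefore
\begin{equation}\label{eq:mover}
h_j\ge\lambda t\ \text{ in }P^k,\qquad t\le J:=\pi s^4/\lambda .
\end{equation}

\emph{Step 1: a phase does not reach deep into a stable square.} Suppose that $P^{k-1}$ is $\lambda'$-stable on $\Sq(x,r)$, with $\lambda'\le(k-1)\lambda$ and $r\ge W$. We show that $P^k$ is $\lambda'$-stable on $\Sq(x,r-W)$.

Fix a window of phase $k$, and let $I$ be the set of agents that it moves. Let $u(q)=r-\|q-x\|_\infty$, which is $1$-Lipschitz. For $i\in I$, take the interval between the values of $u$ at its two endpoints, and extend it by $s$ on each side to a closed interval $Y_i$. Its length is at most $t_i+2s\le J+2s<w$. For $\tau\ge0$, split $I$ into $I^+_\tau$, $I^0_\tau$ and $I^-_\tau$ according to whether $Y_i$ lies above $\tau$, contains $\tau$, or lies below $\tau$. Put $m(\tau)=D(I_\tau^+)$, a nonincreasing function.

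Moving only $I\setminus I^+_\tau$ is admissible, so optimality gives
\[
k\lambda\,m(\tau)\le G(I)-G(I\setminus I_\tau^+).
\]
Remove $I^0_\tau$ from both terms on the right, and use additivity over $I^+_\tau$ and $I^-_\tau$. This bounds the right side by $G(I^+_\tau)+2\sum_{i\in I^0_\tau}\omega_i$. The endpoints of $I^+_\tau$ lie in $\Sq(x,r)$, so $G(I^+_\tau)\le\lambda'm(\tau)$. Thus
\[
\lambda\,m(\tau)\le2\sum_{i\in I^0_\tau}\omega_i .
\]
Integrate over $\tau\in[\sigma+w,\sigma+2w]$, where $\sigma\ge0$. Any $Y_i$ that meets this interval lies above $\sigma$. By \eqref{eq:cut},
\[
\lambda w\,m(\sigma+2w)\le2\sum_{i\in I^+_\sigma}\omega_i(t_i+2s)\le\frac{\lambda w}{2}\,m(\sigma).
\]
So $m$ halves over each distance $2w$. Also $m(0)\le D(I)\le G(I)/\lambda\le s^2S^2/\lambda$. The choice of $\nu$ gives $m(2\nu w)<\lambda$. A nonzero value of $m$ exceeds $\lambda$, so $m(2\nu w)=0$.

Hence every endpoint has $u<(2\nu+1)w<W-2s$, and this holds for every window. The configuration is therefore unchanged within distance $2s$ of $\Sq(x,r-W)$. Moves inside this square have the same gains as before, which proves the claim.

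\emph{Step 2: every small square ends up stable.} By \eqref{eq:phase} and the triangle inequality for $D$, the configuration $P^k$ is $k\lambda$-stable on each core of phase $k$. Fix $x\in Q$. Each coordinate of $x$ is at distance less than $S/6$ from the lines of at most one of the three grids. So in some phase $k$, the square $\Sq(x,4W-s)$ lies in a core. At most two phases follow. By Step~1, $P^*$ is $3\lambda$-stable on $\Sq(x,W)$.

\emph{Step 3: stability on $Q$.} Consider any move $I$ from $P^*$, and a grid of side $W$ with a uniformly random shift. Call agent $i$ \emph{cut} unless the $s$-neighborhoods of both of its endpoints lie in one grid square. This has probability at most $2(t_i+2s)/W$. By \eqref{eq:cut}, for some shift the sum of $\omega_i$ over the cut agents is at most $\lambda D(I)$. The uncut agents form groups, one per grid square, over which $G$ is additive. Step~2 applies to each group. Hence $G(I)\le3\lambda D(I)+\lambda D(I)$. \hfill$\blacksquare$

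\section{Proof of Proposition~\ref{pr:reg}}\label{app:reg}
By Proposition~\ref{pr:stable} and Lemma~\ref{lm:one}(d), in $P^*$ we have
\begin{equation}\label{eq:price}
h_j\ge g(y)-4\lambda\big(\|p_j^*-y\|+\lambda\big)\quad\text{for all }j\text{ and }y\in Q .
\end{equation}
We first choose the constants $s$ and $\Lambda$ below, and then take $c_1$ small. All radii used are then at least $\max\{2s,\ell'\}$ and at most $w\le L$, so the balance of $P^0$ applies to them.

\emph{No holes.} Suppose that $f_{P^*}(x)\ge s$, and let $r=\beta s^4/(16\lambda)$. Then $g(x)\ge16\lambda r$. By \eqref{eq:price}, every agent of $P^*$ in $B(x,r)$ has $h_j\ge8\lambda r$.

At least $r^2/(4\kappa')$ agents of $P^0$ lie in $B(x,r/2)$. Each of them either ends in $B(x,r)$ or moves at least $r/6$ in some phase. In the second case, \eqref{eq:mover} shows that it ends that phase in $B(x,r+3J)$ with $h_j\ge\lambda r/6$. Apply Lemma~\ref{lm:one}(c) to the first case and to each of the three phases:
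\[
\frac{r^2}{4\kappa'}\le\frac{256\,(r+3J+s)^2}{\sqrt{\lambda r/6}} .
\]
Since $J=16\pi r/\beta$ and $s\le r$, this gives
\[
s^2\sqrt{\beta/96}\le1024\,\kappa'(2+48\pi/\beta)^2 .
\]
Fix $s\ge1$ so large that this inequality fails. Then $f_{P^*}<s$ on $Q$.

\emph{No crowds.} Let $n_k(r)$ be the largest number of agents of $P^k$ in a ball of radius $r$ centered in $Q$. Let $s\le r\le r'/2$. An agent in $B(x,r)$ after phase $k$ either was in $B(x,r')$ before the phase or has moved at least $r'/2$. By \eqref{eq:mover} and Lemma~\ref{lm:one}(c),
\[
n_k(r)\le n_{k-1}(r')+\frac{400\,r^2}{\sqrt{\lambda r'}} .
\]
Let $\Lambda\ge2$ and $r=\Lambda^{-170}/\lambda$. Use this inequality for $k=3,2,1$ with the successive radii $r$, $\Lambda^2r$, $\Lambda^{10}r$ and $\Lambda^{42}r$. Each of the three last terms equals $400r^2/(\Lambda\sqrt{\lambda r})=400\Lambda^{84}r^2$. Also $n_0(\Lambda^{42}r)\le\kappa'\Lambda^{84}r^2$. Thus
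\[
n_3(r)\le\kappa''\Lambda^{84}r^2,\qquad\kappa''=\kappa'+1200 .
\]

Fix an agent $j$, and let $\sigma^2=1/(16\pi\kappa''\Lambda^{84})$. The balls of radius $\sigma$ around the agents in $B(p_j^*,r)$ cover area at most $r^2/16$. The set $Q\cap B(p_j^*,r/2)$ has area at least $r^2/8$, so it contains a point $y$ with $f_{P^*}(y)\ge\sigma$. By Lemma~\ref{lm:one}(b) and \eqref{eq:price},
\[
h_j\ge\beta\sigma^4-4\lambda r=\frac{\beta\,\Lambda^{-168}}{(16\pi\kappa'')^2}-4\Lambda^{-170}.
\]
Fix $\Lambda$ so large that the right side is at least $\Lambda^{-170}$. Lemma~\ref{lm:one}(c) then gives $a_j\ge\Lambda^{-85}/20$. In particular the points are distinct, and we may take $M_0=\phi_0\Lambda^{-85}/20$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:descent}}\label{app:descent}
In this appendix the constants in $O(\cdot)$ are absolute. Let $\eta>0$ be small in terms of $\gamma$. Let $\mu=\eps/\eta$, and take $\eps_0\le\eta^2$, so that $\mu\le\eta$. Put $m=L-1$ in case (b). Put $m=\min\{L-1,\lfloor c_2\mu^{-2}\rfloor\}$ in case (a), where $c_2$ is a small absolute constant. For small $\eps_0$ we have $m\ge11$.

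\emph{The density.} Translate $Q$ to $[-\frac12,L-\frac12]^2$. There is one agent for each site $z\in\{0,\dots,L-1\}^2$, and the site $(j,0)$ is written $j$. The density is the sum of three parts:
\begin{itemize}
\item the constant $\eta$;
\item for each site, an \emph{anchor} of mass $1$, spread uniformly on the square of side $1/10$ centered at the site;
\item for $j=1,\dots,m$, a \emph{load} of mass $\mu$, spread uniformly on the rectangle of width $\eta\mu$ and height $\eta$ centered at $(j-\frac12+\sigma_j,0)$.
\end{itemize}
Here $\sigma_j=3\mu/8$ for $j<m$, and $\sigma_m=0$. This density lies between $\eta$ and $2\eta^{-2}$. Rescaling it changes neither centroids nor descent, and gives $\phi_0=\eta^3/2$. We compute with the unscaled density.

Write $p_z=z+\xi_z$, and call $P$ \emph{confined} if $\|\xi_z\|\le1/20$ for all $z$. A confined configuration is balanced with absolute constants. Each of its Voronoi cells contains its own anchor, and load $j$ is shared only between agents $j-1$ and $j$. The cell of agent $z$ differs from the unit square around $z$ by a set of area $O(t_z)$, where $t_z$ is the largest $\|\xi_{z'}\|$ over the $3\times3$ block of sites around $z$.

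Let $\theta_j$ be the fraction of load $j$ assigned to agent $j$, and put $\theta_0=0$ and $\theta_{m+1}=1$. Let $e_1=(1,0)$. Then $1\le M_z=1+O(\eta)$ and
\begin{equation}\label{eq:cent}
C_j-j=\tfrac\mu2(1-\theta_j-\theta_{j+1})e_1+O(\eta\mu+\eta t_j)
\end{equation}
for $0\le j\le m$. For all other sites, $C_z-z=O(\eta t_z)$. These formulas remain true if load mass is reassigned between the two adjacent agents.

Let $y_j=e_1\cdot(\xi_{j-1}+\xi_j)/2$. If all $\xi_z=O(\mu)$, then for every $q$ in load $j$,
\begin{equation}\label{eq:own}
\|q-p_{j-1}\|^2-\|q-p_j\|^2=2(\sigma_j-y_j)+O(\eta\mu).
\end{equation}
This follows by writing the left side as $2(p_j-p_{j-1})\cdot(q-(p_{j-1}+p_j)/2)$.

\emph{Step 1: the standing configuration.} Let $\bar\xi_j=\frac\mu2e_1$ for $0\le j<m$, and let $\bar\xi_z=0$ for all other sites. Let $\mathcal U$ be the set of configurations with $\|\xi_z-\bar\xi_z\|\le\mu/20$ for all $z$. In $\mathcal U$ we have $y_j-\sigma_j\ge\mu/20$, so \eqref{eq:own} gives $\theta_1=\dots=\theta_m=0$. By \eqref{eq:cent}, each centroid is then within $O(\eta\mu)$ of $z+\bar\xi_z$.

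Moving all agents to their centroids thus stays in $\mathcal U$, and it lowers $\HH$ unless they are already there. So every minimizer of $\HH$ over $\mathcal U$ is within $O(\eta\mu)$ of $\bar\xi$ at each site. Let $P^A$ be such a minimizer. Then $\HH>\HH(P^A)$ on the boundary of $\mathcal U$. A descent protocol started at $P^A$ therefore never leaves $\mathcal U$.

\emph{Step 2: one domino falls.} In $P^A$, reassign load $1$ to agent $1$. By \eqref{eq:own}, this costs $\mu^2/4+O(\eta\mu^2)$. By \eqref{eq:cent}, the new centroids of agents $0$ and $1$ are within $O(\eta\mu)$ of their sites. Move these two agents to their new centroids, and call the result $P^B$. This gains $\mu^2/2+O(\eta\mu^2)$. Hence $\HH(P^B)<\HH(P^A)$.

\emph{Step 3: the run from $P^B$ stays confined.} Consider case (b). As long as the run has been confined, every current or past centroid $c$ of agent $z$ satisfies $\|c-z\|\le\delta$, where $\delta=O(\eta)$. Choose $\eta$ so that $\delta\le\gamma/80$. Whenever $\|\xi_z\|\ge1/40$,
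\[
\dot p_z\cdot\xi_z\le\|\dot p_z\|\big(-\gamma(\|\xi_z\|-\delta)+\delta\big)\le0 .
\]
So $\|\xi_z\|$ never exceeds $1/40$.

Consider case (a). Let $Z$ be the configuration with $\xi=0$. Integrate the gradient of $\HH$ along the segment from $Z$ to a confined $P$. By \eqref{eq:cent} and the bound $\sum_zt_z\|\xi_z\|=O(\sum_z\|\xi_z\|^2)$,
\[
\HH(P)-\HH(Z)=(1+O(\eta))\sum_z\|\xi_z\|^2+O(\mu)\sum_{j=0}^m\|\xi_j\| .
\]
Taking $\xi=\bar\xi$ gives $\HH(P^A)\le\HH(Z)+O(m\mu^2)$. Hence a confined $P$ with $\HH(P)\le\HH(P^B)$ has $\sum_z\|\xi_z\|^2=O(m\mu^2)$. For small $c_2$ this is less than $1/400$. By continuity, the run stays confined.

\emph{Step 4: the far end cannot tell the runs apart.} Suppose that $3K\rho<m-5$. Initially the two runs differ only in agents $0$ and $1$, which lie in $B(0,2)$. A difference spreads in each slot by at most one broadcast and one move. By induction, after $k$ slots every agent whose history differs between the runs lies in $B(0,2+2k\rho)$ in both. Agents $m-2$, $m-1$ and $m$ start outside $B(0,2+3K\rho)$, so they stay outside $B(0,2+2K\rho)$. They therefore behave identically in the two runs.

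Let $P$ be the final configuration of the run from $P^B$. By Step~1, these three agents satisfy the constraints that define $\mathcal U$.

\emph{Step 5: the cascade cannot have stopped.} The configuration $P$ is confined and $\eta\mu$-centroidal. By \eqref{eq:cent}, $t=\max_z\|\xi_z\|$ satisfies $t=O(\mu+\eta t)$, so $t=O(\mu)$. Using \eqref{eq:cent} again,
\begin{equation}\label{eq:bis}
y_j=\tfrac\mu4(2-\theta_{j-1}-2\theta_j-\theta_{j+1})+O(\eta\mu).
\end{equation}
Step~4 and \eqref{eq:own} give $\theta_{m-1}=\theta_m=0$. If $j<m$ and $\theta_j<1$, then \eqref{eq:own} gives $y_j\ge3\mu/8-O(\eta\mu)$. By \eqref{eq:bis}, this is incompatible with $\theta_{j-1}=1$. Backward induction shows that $\theta_j<1$ for all $1\le j\le m$.

Let $k\ge0$ be the number of loads with $\theta_j>0$. Each of them is split between two agents. So $y_j=3\mu/8+O(\eta\mu)$, and \eqref{eq:own} is $O(\eta\mu)$ on the whole load. Reassign each such load entirely to agent $j-1$, at a total cost of $O(k\eta\mu^2)$. Then move all agents to their new centroids, and call the result $P'$.

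By \eqref{eq:cent}, $P'$ is within $O(\eta\mu)$ of $\bar\xi$ at each site, so $P'\in\mathcal U$. For each of the $k$ loads, the value $y_j$ has risen by at least $\mu/10$. The move therefore gains at least
\[
\sum_z\|p_z'-p_z\|^2\ge\sum_{j=1}^m|y_j(P')-y_j(P)|^2\ge k\mu^2/100 .
\]
For small $\eta$ this covers the cost of the reassignment. Hence
\[
\HH(P^A)\le\HH(P')\le\HH(P)\le\HH(P^B)<\HH(P^A),
\]
a contradiction.

Thus $K\rho\ge(m-5)/3$. In case (b) this is at least $L/6$. In case (a) it is at least $c\min\{L,\eps^{-2}\}$. \hfill$\blacksquare$

\end{document}
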